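# The price of a single index in data-driven risk ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven risk ranking usually gives each random outcome one number, computed from its own observations, and sorts the numbers. We determine what this costs when the true order is indisputable: one outcome stochastically dominates the other, and their distribution functions differ by $\varepsilon$ somewhere. A direct comparison then needs $O(\varepsilon^{-2})$ observations. On a continuous scale with $\varepsilon\le1/2$, we prove that no index is reliable at any sample size. If $1/\varepsilon$ is an integer and no randomness is shared, no index has a smaller worst-case error than reporting the first observation. On the scale $\{0,\dots,M\}$, error $\gamma$ requires $(1+o(1))M^2\varepsilon^{-2}\log(1/\gamma)$ observations as $\varepsilon,\gamma\to0$, and the sample mean is optimal. One shared random number changes the answer: the best monotone index then needs $\Theta((\log\log M)^2)$ observations. Indices that favour diversification still need order $M^2$. The impossibility extends to all rankings of three outcomes that satisfy independence of irrelevant alternatives.

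*Keywords:* Satisficing measure; Ranking; Stochastic dominance; Sample complexity; Independence of irrelevant alternatives; Shared randomness

## 1 Introduction

Risk assessment often ends in a priority list of contaminants, portfolios or facilities. The usual way to produce the list is to compute an index for each item and sort. Items can then be assessed separately and updated as data arrive, and a new item never changes the relative order of the old ones.

Huang (2018) develops this approach for the satisficing measures of Brown and Sim (2009). The index is computed by sample average approximation or stochastic approximation, and the question is how many observations give a valid ranking when the distributions are unknown. Finite-sample theory for estimating a given risk measure has since advanced considerably (Bartl and Tangpi, 2020; Bartl and Eckstein, 2024). Such results guarantee a ranking when the values of the chosen index are well separated. They do not say whether *any* index separates all outcomes that are clearly different in risk. We answer that question by optimizing over all indices and all ways of computing them.

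The closest earlier results are qualitative. Lumley and Gillen (2016) show that, under regularity conditions, transitive two-sample tests compare univariate summaries. Fey and Clarke (2012) use a version of the theorem of Arrow (1951) to show that rank-based multiple comparisons must exhibit inconsistencies. We assume no rank invariance, allow randomization and errors, and obtain minimax error probabilities and sample sizes.

A second related literature uses shared randomness to make estimates replicable. Impagliazzo et al. (2022) and Kalavasis et al. (2024) construct approximate quantiles that agree on two samples from the same law. Ranking needs a different property: the estimates must also preserve the order of two different laws. We borrow random thresholds and binary search from these works. The idea of working with depths in a binary tree comes from private threshold learning (Bun et al., 2015; Cohen et al., 2023). The use of Ramsey theory for sample lower bounds follows Alon et al. (2019).

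There are three contributions.

1. On a continuous scale we find the exact limit of what an index can do. With $k=\lfloor1/\varepsilon\rfloor$, the smallest worst-case error over all sample sizes is $\frac12-\frac1{2k^2}$ without shared randomness and $\frac12-\frac1{2k}$ with it. This yields a statistical form of Arrow's theorem.
2. On a finite scale without shared randomness, the sample mean is optimal among all indices, including the leading constant.
3. With shared randomness we construct a monotone index with error $O(\log\log M/\sqrt N)$ from $N$ observations, and we prove a matching lower bound.

For fixed $\varepsilon\le1/4$ and a small fixed error probability, the sample sizes on $\{0,\dots,M\}$ are as follows.

| Procedure | Observations per outcome |
|---|---|
| Direct comparison of the samples | $\Theta(1)$ |
| Monotone index, shared seed | $\Theta((\log\log M)^2)$ |
| Diversification-favouring index, shared seed | $\Theta(M^2)$ |
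| Arbitrary index, no shared seed | $\Theta(M^2)$ |

Section 2 collects preliminaries and Section 3 defines the model. Sections 4 and 5 treat ranking without and with a shared seed. Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Stochastic dominance

Outcomes are losses on a scale $\mathcal X$, which is either $[0,1]$ or $\mathcal X_M=\{0,\dots,M\}$. We identify a law with its distribution function and write $\delta_x$ for a point mass. For $0<\varepsilon\le1$, write $F\prec_\varepsilon G$ if
$$F(x)\ge G(x)\ \text{ for all }x,\qquad F(x)-G(x)\ge\varepsilon\ \text{ for some }x.$$
Then $G$ is riskier than $F$ in first order, with margin $\varepsilon$.

The empirical distribution of $N$ observations satisfies
$$\mathbb P(\|\hat F-F\|_\infty\ge t)\le2e^{-2Nt^2}\tag{1}$$
(Massart, 1990). Consider $I$ laws that form a chain under $\prec_\varepsilon$. Say that $G$ beats $F$ if $\sup(\hat F-\hat G)>\varepsilon/2$, and sort by the number of wins. By (1), this ranking is correct with probability at least $1-\gamma$ when $N\ge8\varepsilon^{-2}\log(2I/\gamma)$, on any scale. This is our benchmark.

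We also use the finite Ramsey theorem. Given $n$, $h$ and a number of colours, every colouring of the $n$-subsets of a sufficiently large set has a *homogeneous* $h$-subset, all of whose $n$-subsets have the same colour.

### 2.2 Satisficing measure

A satisficing measure assigns a value to the performance of an outcome against a target. It is maximal when the target is always met, zero when it is never met, and nonincreasing in the loss. It favours diversification if it is quasi-concave (Brown and Sim, 2009).

Evaluate a law-invariant satisficing measure at the empirical law and change its sign. The result is a symmetric nondecreasing function of the observed losses. It is quasi-convex if the measure favours diversification.

## 3 Model

Two outcomes supply independent samples $X_1,X_2\in\mathcal X^N$, each i.i.d. There are private seeds $\omega_1,\omega_2$ and a shared seed $\omega_0$, independent of each other and of the data.

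**Definition 3.1.** An *index* gives outcome $i$ the real score $f_i(X_i,\omega_i,\omega_0)$, where $f_i$ is measurable. The outcome with the higher score is ranked riskier, and ties are broken by a fair coin. The index is *private* if it ignores $\omega_0$. It is *monotone* if each $f_i$ is nondecreasing in every observation for all values of the seeds.

The *error* of an index is the supremum of the probability that $G$ is ranked below $F$. The supremum is over all $F\prec_\varepsilon G$ on $\mathcal X$ and both assignments of the two laws to the two outcomes. We write $e^{\rm pr}_N(\mathcal X)$, $e^{\rm mon}_N(\mathcal X)$ and $e^{\rm sh}_N(\mathcal X)$ for the infimum of the error over private indices, monotone indices and all indices, respectively. The functions $f_i$ may depend on $\mathcal X$, $N$ and $\varepsilon$.

**Example 3.2.** The batch and online procedures of Huang (2018) are private indices for every choice of divergence, targets and step sizes. So is any estimator of any risk measure that is applied separately to each sample.

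The model also covers rules that do not use scores explicitly. A *ranking rule* orders three outcomes strictly, using their samples and seeds. It is *independent* (of irrelevant alternatives) if the relative order of $i$ and $j$ depends only on $(X_i,\omega_i,X_j,\omega_j,\omega_0)$. Its error is the supremum of the probability of a wrong order over all chains $F\prec_\varepsilon H\prec_\varepsilon G$ and all assignments.

**Proposition 3.3.** On $\mathcal X_M$, an independent rule with error $\gamma$ at margin $\varepsilon$ yields an index with error at most $\gamma$ at margin $2\varepsilon$. The index is private if the rule ignores $\omega_0$. It is monotone if raising an outcome's observations never reverses a comparison in which that outcome is ranked riskier.

*Proof.* Let $\lambda$ be the law of $c=(X_3,\omega_3)$ when outcome 3 is uniform on $\mathcal X_M$. Fix $\omega_0$. For $a=(X_i,\omega_i)$ with $i\in\{1,2\}$, define
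$$f_i(a)=\lambda\{c:\ c\text{ is ranked below }a\}.$$
This is well defined by independence. If input $a$ of outcome 1 is ranked below input $b$ of outcome 2, transitivity gives
$$f_2(b)-f_1(a)=\lambda\{c:\ c\text{ is ranked between }a\text{ and }b\}.$$
Let $F\prec_{2\varepsilon}G$, and assign $F$, $G$, $(F+G)/2$ to outcomes 1, 2, 3. The law of $c$ is absolutely continuous with respect to $\lambda$. Hence $f_1(a)<f_2(b)$ whenever the rule has positive conditional probability of being correct given $(a,b,\omega_0)$. This happens with probability at least $1-\gamma$. The other assignment is symmetric. ∎

We implement tie-breaking by appending an independent uniform variable to each score and comparing lexicographically. Scores then have no atoms and have exact quantiles. Fix $\omega_0$. Let $m_i(R)$ be the least median of the score of outcome $i$ under the law $R$, and put
$$m(R)=\max\{m_1(R),m_2(R)\}.$$
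For a monotone index, coupling shows that $m$ is nondecreasing in stochastic order.

Call $F$ *$p$-close to* $R$ if every event determined by one sample and its private randomness that has probability at least $1/2$ under $R$ has probability at least $p$ under $F$.

**Lemma 3.4.** Fix $\omega_0$. Suppose that $m(R')\le m(R)$, that $F$ is $p$-close to $R$, and that $G$ is $p$-close to $R'$. Then, for one of the two assignments, $G$ is ranked below $F$ with probability at least $p^2$.

*Proof.* Give $F$ to an outcome $i$ with $m_i(R)=m(R)$, and give $G$ to the other. With probability at least $p$ the first score is at least $m(R)$. Independently, with probability at least $p$ the second is at most $m(R')$. ∎

## 4 Ranking without a shared seed

### 4.1 Algorithm

Put $k=\lfloor1/\varepsilon\rfloor$. The upper bounds of this section use three elementary indices:

- the sample mean;
- the first observation;
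- the *random quantile*, which draws $l$ uniformly from $\{1,\dots,k\}$ and returns the empirical quantile at level $l/(k+1)$.

### 4.2 Main results

**Theorem 4.1.** Let $\varepsilon<1/2$ and $\theta=N\varepsilon^2/M^2$. Then
$$\frac1{16}\exp\Big(-\frac{\theta+4\sqrt\theta}{1-2\varepsilon}\Big)\le e^{\rm pr}_N(\mathcal X_M)\le e^{-\theta},\tag{2}$$
and the sample mean satisfies the upper bound. Moreover,
$$e^{\rm pr}_N(\mathcal X_M)\ge\frac14\Big(1-\sqrt{\frac{\theta}{1-2\varepsilon}}\Big)_+^2 .\tag{3}$$
In particular, the least sample size that gives error $\gamma$ is $(1+o(1))M^2\varepsilon^{-2}\log(1/\gamma)$ as $\varepsilon,\gamma\to0$, uniformly in $M$.

*Proof.* If $F\prec_\varepsilon G$, their means differ by $\sum_x(F(x)-G(x))\ge\varepsilon$. Hoeffding's inequality for the $2N$ observations gives the upper bound.

For the lower bounds we build a closed cycle of laws, in the spirit of the bounds for nontransitive dice (Usiskin, 1964). For $j\in\mathcal X_M$ and $t\in[0,M]$, let
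$$P(j,t)=\Big(\frac12-\varepsilon+\frac{\varepsilon t}M\Big)\delta_0+\varepsilon\delta_j+\Big(\frac12-\frac{\varepsilon t}M\Big)\delta_M,\qquad R_j=P(j,j).$$
Since $R_0=R_M$, some $j<M$ has $m(R_{j+1})\le m(R_j)$. Put
$$F=P(j,j+\tfrac12),\qquad G=P(j+1,j+\tfrac12).$$
Then $F\prec_\varepsilon G$. It remains to compare $F$ with $R_j$. The comparison of $G$ with $R_{j+1}$ is identical.

Regard each observation as a function of a label that names one of the three mixture components. The two label distributions differ by $h=\varepsilon/(2M)$ on two labels, whose masses are at least $w=\frac12-\varepsilon$. We have $r\log(r/q)-r+q\le(r-q)^2/(2\min\{r,q\})$, and each log-likelihood ratio is at most $h/w$ in absolute value. So, under $R_j$, the log-likelihood ratio $Z$ of the $N$ labels satisfies
$$\mathbb EZ\le\frac{Nh^2}{w}=\frac{\theta}{2(1-2\varepsilon)},\qquad \operatorname{Var}Z\le\frac{Nh^2}{w^2}=\frac{\theta}{(1-2\varepsilon)^2}.$$
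By Chebyshev's inequality, $Z\le z:=(\theta/2+2\sqrt\theta)/(1-2\varepsilon)$ with probability at least $3/4$. A change of measure shows that $F$ is $p$-close to $R_j$ with $p=e^{-z}/4$. Pinsker's inequality gives the same conclusion with $p=\frac12(1-\sqrt{\theta/(1-2\varepsilon)})_+$. Lemma 3.4 now yields (2) and (3). ∎

The hard laws have at most three atoms. They meet and miss any target in $(0,M)$, each with probability at least $\frac12-\varepsilon$. The difficulty therefore does not come from a satisficing measure reaching its extreme values.

**Theorem 4.2.** For every $N$,
$$e^{\rm pr}_N([0,1])\ge\frac12-\frac1{2k^2}.$$
The error of the random quantile tends to this value as $N\to\infty$. If $\varepsilon=1/k$, equality holds for every $N$ and the first observation is an optimal index.

*Proof.* See Appendix I. ∎

Thus the error can be made to vanish exactly when $\varepsilon>1/2$. In real-time assessment one might hope to do better by sampling each outcome until its index is settled. A *sequential* private index reads an outcome's stream up to a stopping time, determined by that stream and its private seed, and then reports a score. We require only that it stops almost surely under every law.

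**Theorem 4.3.** For $\varepsilon<1/2$, every sequential private index on $[0,1]$ has error at least $1/4$.

*Proof.* Fix $\eta>0$ and $z\in[0,1]$, and consider the laws
$$(\tfrac12-\varepsilon+\varepsilon u)\delta_0+\varepsilon\delta_z+(\tfrac12-\varepsilon u)\delta_1,\qquad u\in[0,1].$$
The probability of reading more than $N$ observations is a polynomial in $u$, and it decreases to zero as $N$ grows. By Dini's theorem there is $N(z)$ for which it is at most $\eta$, for all $u$ and both outcomes.

Since $[0,1]$ is uncountable, one $N$ works for infinitely many $z$. Increase it so that it also works for $z=0$ and $z=1$. Choose such points $0=z_0<\dots<z_M=1$, identify them with $\mathcal X_M$, and truncate the index after $N$ observations. On the pairs used to prove (3), truncation changes the error by at most $2\eta$. Let $M\to\infty$ in (3), and then $\eta\to0$. ∎

## 5 Ranking with a shared seed

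### 5.1 Algorithm

We round quantiles in a way that preserves order and is rarely affected by sampling noise. The rounding is a binary search whose tolerance at depth $d$ depends on the power of 2 that divides $d$.

Let $n=\lceil\log_2(M+1)\rceil$, $D=1+\lfloor\log_2n\rfloor$ and $\rho=1/\lceil8/\varepsilon\rceil$. Let $v(d)$ be the exponent of 2 in $d$, and put
$$r_d=\rho\,(1+v(d)/D)\in[\rho,2\rho).$$

> **Algorithm 1: tolerant binary search $y(\Gamma,s)$**
>
> **Input:** a nondecreasing function $\Gamma$ on $\{0,\dots,2^n\}$ and a level $s$.
>
> **Initialization:** $a\leftarrow0$, $b\leftarrow2^n$.
>
> **For** $d=1,\dots,n$:
> 1. If $\Gamma(a)\ge s-r_d$, return $a$.
> 2. Otherwise, if $\Gamma(b)\le s+r_d$, return $b$.
> 3. Otherwise let $c=(a+b)/2$. Set $b\leftarrow c$ if $\Gamma(c)\ge s$, and $a\leftarrow c$ if not.
>
> **Return** $a+\frac12$.

Let $\hat\Gamma(z)$ be the fraction of observations strictly below $z$. The shared seed is one number $\omega_0$, uniform on $[0,1]$. Every outcome receives the score
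$$f=\sum_{l=1}^{1/\rho-2}y\big(\hat\Gamma,(l+\omega_0)\rho\big).\tag{4}$$
It can be recomputed at any time from $O(\varepsilon^{-1}\log M)$ values of the current empirical distribution.

To meet the axioms of Section 2.2, report 1 if all observations meet the target, 0 if none does, and $1/(2+f)$ otherwise. This gives the same ranking as (4) whenever each sample has observations on both sides of the target.

### 5.2 Main results

On a continuous scale a shared seed helps only a little.

**Theorem 5.1.** For every $N$,
$$e^{\rm sh}_N([0,1])\ge\frac12-\frac1{2k}.$$
The error of the random quantile with a shared level $l$ tends to this value as $N\to\infty$. For $\varepsilon\le1/4$, every independent ranking rule on $[0,1]$ has error at least $1/4$, whatever the sample size.

*Proof.* See Appendix I. ∎

On a finite scale it removes almost all dependence on $M$.

**Theorem 5.2.** There are absolute constants $c,C,M_0>0$ with the following properties.

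(i) For $M\ge16$, the index (4) is monotone and has error at most $C\varepsilon^{-2}\log\log M/\sqrt N$.

(ii) If $\varepsilon\le1/4$, $M\ge M_0$ and $N\le M$, then
$$e^{\rm mon}_N(\mathcal X_M)\ge c\,\min\Big\{1,\frac{\log\log M}{\sqrt N}\Big\}.$$

Hence, for fixed $\varepsilon\le1/4$, $\gamma<c$ and $M$ sufficiently large, the optimal sample size of a monotone index is of order $\gamma^{-2}(\log\log M)^2$.

*Proof.* See Appendix II for (i) and Appendix III for (ii). ∎

This gain is incompatible with diversification. Call an index *diversification-favouring* if it uses no private seed and, for each $\omega_0$, applies to both samples the same symmetric, nondecreasing, quasi-convex function on $[0,M]^N$. The sample mean is an example.

**Proposition 5.3.** If $\varepsilon\le1/2$ and $N\le M^2/\varepsilon^2$, every diversification-favouring index on $\mathcal X_M$ has error at least an absolute positive constant.

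*Proof.* Let $X$ and $Y$ be samples from
$$F=\tfrac12\delta_0+\tfrac12\delta_M\quad\text{and}\quad G=(\tfrac12-\varepsilon)\delta_0+\varepsilon\delta_1+\tfrac12\delta_M,$$
with sums $S_X$ and $S_Y$. Suppose that $S_Y\le S_X$. The $j$ largest entries of $Y$ then sum to at most $\min\{jM,S_X\}$, which is the corresponding sum for $X$. By the characterization of weak majorization (Marshall et al., 2011), $Y$ lies coordinatewise below a convex combination of permutations of $X$. Hence $f(Y)\le f(X)$.

The error is therefore at least $\frac12\mathbb P(S_Y\le S_X)$. The summands of $(S_Y-S_X)/M$ are bounded by 1, with mean $\varepsilon/M\le N^{-1/2}$ and variance at least $1/4$. By the Berry–Esseen theorem, $\mathbb P(S_Y\le S_X)\ge0.02-C/\sqrt N$. This probability is also at least $2^{-N}$. ∎

## 6 Conclusion

Ranking by a single index has a statistical cost that no choice of risk measure or estimator removes. On a continuous scale, an index cannot recover even first-order dominance at a distribution-free sample size unless the margin exceeds $1/2$. On a finite scale the cost is quadratic in the number of levels. A shared seed reduces it to $(\log\log M)^2$ for monotone indices, provided diversification is given up. Direct comparison avoids the cost, but the resulting list violates independence of irrelevant alternatives.

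The lower bounds concern guarantees that hold uniformly over laws. They do not exclude consistency for a fixed pair. Two questions remain open. We have not determined the optimal dependence on $\varepsilon$ in Theorem 5.2. For non-monotone indices with a shared seed on $\mathcal X_M$, our results show only that the sample size tends to infinity with $M$ and is $O((\log\log M)^2)$.

## Appendix I

We prove Theorems 4.2 and 5.1 by showing that, on a suitable part of the scale, every index acts like a randomly chosen order statistic. Sets are listed increasingly, as in $S=\{s_1<\dots<s_N\}$.

The first lemma is a labelled form of Leeb's canonical ordering theorem (see Nešetřil et al., 1985). Its proof uses the decisive-set argument of Arrow (1951) and Wilson (1972).

**Lemma I.1.** Let $\Omega$ be finite. Suppose that a relation $\lhd$ orders $(\alpha,S)$ and $(\beta,T)$ in exactly one way whenever $\alpha,\beta\in\Omega$ and $S,T$ are disjoint $N$-subsets of $\mathbb R$. Suppose that it is transitive on pairwise disjoint sets, and that it depends only on $\alpha$, $\beta$ and the interleaving of $S$ and $T$. Then there is $j:\Omega\to\{1,\dots,N\}$ such that it depends only on $\alpha$, $\beta$ and the sign of $t_{j(\beta)}-s_{j(\alpha)}$.

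*Proof.* First fix $\alpha=\beta$ and omit the label. Call $S,T$ *aligned* if $\max\{s_a,t_a\}<\min\{s_{a+1},t_{a+1}\}$ for all $a<N$. Their interleaving is then encoded by $\{a:s_a<t_a\}$. Let $\mathcal W$ be the family of codes for which $S\lhd T$. It contains exactly one set from each complementary pair.

Let $A,B\in\mathcal W$ and $A\cap B\subseteq C\subseteq A\cup B$. Coordinate by coordinate, we can choose aligned $S,T,U$ such that $(S,T)$, $(T,U)$ and $(S,U)$ have codes $A$, $B$ and $C$. Transitivity gives $C\in\mathcal W$. Thus
$$\mathcal W=\{C:\textstyle\bigcap\mathcal W\subseteq C\subseteq\bigcup\mathcal W\}.$$
This subcube has $2^{N-1}$ elements, so it fixes exactly one coordinate. Hence there are $j=j(\alpha)$ and $\sigma=\sigma(\alpha)\in\{\pm1\}$ such that, for aligned sets,
$$S\lhd T\iff\sigma(t_j-s_j)>0.\tag{5}$$
For arbitrary disjoint $S,T$ with $\sigma(t_j-s_j)>0$, subdivide the segment from $S$ to $T$ finely. Perturb the intermediate sets slightly so that all sets are disjoint. Consecutive sets are aligned, and $\sigma$ times the $j$th coordinate increases along the sequence. Transitivity extends (5) to all disjoint pairs.

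Now suppose that $(\alpha,S)\lhd(\beta,T)$, and let $(S',T')$ be a disjoint pair with the same sign as $(S,T)$. Apply an increasing bijection of $\mathbb R$ to $(S',T')$ so that:

- $s'_{j(\alpha)}$ is slightly displaced from $s_{j(\alpha)}$ in direction $-\sigma(\alpha)$;
- $t'_{j(\beta)}$ is slightly displaced from $t_{j(\beta)}$ in direction $\sigma(\beta)$;
- the four sets are disjoint.

By (5), $(\alpha,S')\lhd(\alpha,S)\lhd(\beta,T)\lhd(\beta,T')$. ∎

The second lemma finds one part of the scale that works for most values of the shared seed.

**Lemma I.2.** Given $n\le J$ and $\eta>0$, the following holds on every sufficiently large finite ordered set. Let $g$ be a random function from its $n$-subsets to a Euclidean unit ball. Then there are nonempty blocks $B_1<\dots<B_J$ such that
$$\mathbb E\|\bar g(W)-\bar g(W')\|\le\eta$$
for all $n$-subsets $W,W'$ of $\{1,\dots,J\}$. Here $\bar g(W)$ is the average of $g$ over sets with one point in each $B_w$, $w\in W$.

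*Proof.* Regard the values of $g$ as vectors in $L^2$, and fix an integer $b$. Colour $V=\{v_1<\dots<v_{n+1}\}$ by the $n$ numbers
$$\|g(V\setminus v_a)-g(V\setminus v_{a+1})\|_{L^2}^2,\qquad a=1,\dots,n,$$
rounded down to multiples of $1/b$. Take a homogeneous set of size $Jb$ and cut it into $J$ consecutive blocks of size $b$.

Fix all points of an $n$-set except the $a$th. Let that point range over two blocks that lie between its neighbours. The resulting $2b$ vectors have pairwise squared distances in $[d,d+1/b]$ for some $d\le4$. The averages $\bar u,\bar v$ over the two blocks satisfy
$$\|\bar u-\bar v\|^2=\operatorname{avg}\|u-v\|^2-\tfrac12\operatorname{avg}\|u-u'\|^2-\tfrac12\operatorname{avg}\|v-v'\|^2\le d+\tfrac1b-(1-\tfrac1b)d\le\tfrac5b.$$
Averaging over the other points preserves this bound. Any $W$ can be turned into $\{1,\dots,n\}$ by at most $n$ such moves. Hence $\|\bar g(W)-\bar g(W')\|_{L^2}\le2n\sqrt{5/b}$, which is at most $\eta$ for large $b$. ∎

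**Proof of Theorems 4.2 and 5.1.** Fix $N$, $\eta>0$ and an index. Let $J$ be a multiple of $2k$ that is large in terms of $N,k,\eta$.

*Step 1: comparisons depend only on the interleaving.* For a $2N$-set $V$, consider each splitting into an ordered pair of $N$-sets. Give the first set to outcome 1 and the second to outcome 2, each in uniformly random order. Record the probability, given $\omega_0$, that outcome 1 scores lower. Let $g(V)$ be the vector of these probabilities, divided by $\binom{2N}N^{1/2}$.

Apply Lemma I.2 with a sufficiently small tolerance. For disjoint $N$-subsets $S,T$ of $\{1,\dots,J\}$, give the two outcomes one uniform point from each block of $S$ and of $T$, respectively, in random order. Let $K(S,T)$ be the probability, given $\omega_0$, that outcome 1 scores lower. Call $\omega_0$ *good* if $K$ varies by at most $\eta$ among pairs with the same interleaving. By Markov's inequality and a union bound, $\omega_0$ is good with probability at least $1-\eta$.

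*Step 2: one order statistic decides.* Fix a good $\omega_0$ and let $L=\lceil1/\eta\rceil$. Divide the score distribution of outcome $i$ on the block set $S$ into $L$ consecutive cells of equal probability. Choose a point $q(i,u,S)$ in cell $u$, with all chosen points distinct. This discretization changes each distribution function by at most $\eta$. So $K(S,T)$ is within $2\eta$ of the fraction of pairs $(u,u')$ with $q(1,u,S)<q(2,u',T)$.

Colour each $2N$-subset of $\{1,\dots,J\}$ by the results of all comparisons between $q(i,u,S)$ and $q(i',u',T)$, over all its splittings $(S,T)$. The number of colours depends only on $N$ and $L$. Since $J$ is large, there is a homogeneous set of size $3N$.

On this set the comparisons depend only on labels and interleavings. They define a relation as in Lemma I.1, with $\Omega=\{1,2\}\times\{1,\dots,L\}$. The relation is transitive because every interleaving of three disjoint $N$-sets occurs in the homogeneous set. Using the lemma and the goodness of $\omega_0$, we obtain functions $c_{uu'}:\{\pm1\}\to\{0,1\}$ such that, for all disjoint $N$-subsets $S,T$ of $\{1,\dots,J\}$,
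$$\Big|K(S,T)-\frac1{L^2}\sum_{u,u'}c_{uu'}\big(\operatorname{sign}(t_{j(2,u')}-s_{j(1,u)})\big)\Big|\le3\eta.\tag{6}$$

*Step 3: the hard pairs.* Divide the blocks into $k$ consecutive zones of equal size. For $l=1,\dots,k$, the laws $F_l$ and $G_l$ choose a zone, then a block in it, then a point in that block, all uniformly. The one exception is that, in zone $l$, $F_l$ uses only the lower half of the blocks and $G_l$ only the upper half. These laws do not depend on $\omega_0$. Since $1/k\ge\varepsilon$, we have $F_l\prec_\varepsilon G_l$.

For uniform $u$, call the $j(i,u)$th smallest observation of outcome $i$ its *selected* observation. Let $\nu_i(l)$ be the probability that it lies in zone $l$. The zone counts have the same distribution under all these laws. So $\nu_i$ does not depend on the law, and $\sum_l\nu_i(l)=1$.

Couple the two assignments of $(F_l,G_l)$ so that each observation keeps its zone, and keeps its value if it is outside zone $l$. Since $J$ is large, with probability at least $1-2\eta$ the $2N$ observed blocks are distinct in each assignment. The sign in (6) is then the same in the two assignments, unless both selected observations lie in zone $l$. Hence the probability that outcome 1 scores lower differs between the assignments by at most $\nu_1(l)\nu_2(l)+8\eta$. The error given $\omega_0$, averaged over the two assignments, is at least
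$$\tfrac12-\tfrac12\nu_1(l)\nu_2(l)-4\eta.$$

For a private index nothing depends on $\omega_0$. By the Cauchy–Schwarz inequality $\sum_l\sqrt{\nu_1(l)\nu_2(l)}\le1$, so some $l$ has $\nu_1(l)\nu_2(l)\le k^{-2}$. For a general index, use $\sum_l\nu_1(l)\nu_2(l)\le1$ and average over $l$ and $\omega_0$. Letting $\eta\to0$ proves both lower bounds.

For fixed $\eta$, the argument works on any sufficiently large finite scale. Restrict an independent ranking rule to such a scale and apply Proposition 3.3. If $\varepsilon\le1/4$, then $\lfloor1/(2\varepsilon)\rfloor\ge2$, and letting $\eta\to0$ gives the last assertion of Theorem 5.1.

*Step 4: upper bounds.* Let $F\prec_\varepsilon G$ with $F(x)-G(x)\ge\varepsilon$. Let $e(l,l')$ be the probability of a wrong order when $F$ uses level $l/(k+1)$ and $G$ uses level $l'/(k+1)$. Replacing $G$ by $F$ can only increase this probability, so $e(l,l')+e(l',l)\le1$.

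Some level $l/(k+1)$ lies in $[G(x),F(x)]$ at distance at least $\frac12(\varepsilon-\frac1{k+1})>0$ from both ends. For this $l$, (1) gives $e(l,l)\to0$, uniformly in $F$ and $G$. Averaging over all pairs $(l,l')$ gives the private limit. Averaging over the diagonal gives the shared limit.

Finally, write the two first observations as $F^{-1}(U)$ and $G^{-1}(V)$ with independent uniform $U,V$. The conditional errors at $(u,v)$ and $(v,u)$ sum to at most 1. Both vanish when $u,v\in(G(x),F(x)]$. The first observation therefore has error at most $(1-\varepsilon^2)/2$. ∎

## Appendix II

**Proof of Theorem 5.2(i).** Throughout, $\Gamma(0)=0$ and $\Gamma(2^n)=1$. For $0<s<1$, the search maintains $\Gamma(a)<s\le\Gamma(b)$.

*Step 1: monotonicity.* We claim that
$$\Gamma'-s'\le\Gamma-s\ \text{ pointwise}\quad\Longrightarrow\quad y(\Gamma',s')\ge y(\Gamma,s).\tag{7}$$
Order the four possible actions as: return $a$, keep the left half, keep the right half, return $b$. They lead to outputs in $\{a\}$, $[a,c]$, $[c,b]$ and $\{b\}$, respectively. Lowering $\Gamma-s$ can only move the action later in this list. Applying this at the first depth where the two runs differ proves (7). In particular, the index (4) is monotone.

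*Step 2: accuracy.* For $0<s<1$ and integer $z$,
$$\Gamma(z)>s+2\rho\ \Longrightarrow\ y(\Gamma,s)<z,\qquad \Gamma(z)<s-2\rho\ \Longrightarrow\ y(\Gamma,s)>z.\tag{8}$$
In the first case $a\le z-1$ throughout the search, and $b$ is returned only if $\Gamma(b)\le s+r_d<\Gamma(z)$. The second case is symmetric.

*Step 3: few values.* We claim that $y(\Gamma,\cdot)$ takes at most $6D+7$ values on any interval $[s_0,s_0+\rho]\subset(0,1)$.

The dyadic intervals $[a,b]$ with $\Gamma(a)<s_0$ and $\Gamma(b)>s_0+\rho$ form a path $[a_1,b_1]\supset[a_2,b_2]\supset\cdots$ from the root. Every run follows this path until it stops or passes to a half of the last interval. On that half, $\Gamma$ is within $\rho$ of $s$ at one endpoint, so the run stops there. Stops beyond the path, together with the final return statement, account for at most three values.

Put $\alpha_d=\Gamma(a_d)+r_d$. Call $d$ *active* if some level $s$ in the interval returns $a_d$ at depth $d$. For this level,
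$$\alpha_{d'}<s\le\alpha_d\qquad\text{for all }d'<d.$$
Thus $\alpha_d$ is a strict record. Also, $\alpha_d\in[s_0,s_0+\rho]$ for every active $d$ except possibly the last.

Let $d<e$ be active. There are two cases.

- If $v(e)>v(d)$, then $\alpha_e-\alpha_d\ge\rho/D$.
- Otherwise some $d'\in[d,e)$ has $v(d')>v(e)$, because between two integers with the same value of $v$ lies one with a larger value. Then $\alpha_e>\alpha_{d'}$ gives $\Gamma(a_e)-\Gamma(a_d)\ge\Gamma(a_e)-\Gamma(a_{d'})>\rho/D$.

In both cases the quantity $\alpha_d+\Gamma(a_d)=2\alpha_d-r_d$ increases by at least $\rho/D$ from $d$ to $e$. Apart from the last active depth, it stays in an interval of length $3\rho$. So there are at most $3D+2$ active depths.

The same argument, applied to the strict record minima of $\Gamma(b_d)-r_d$, bounds the number of returned right endpoints by $3D+2$. This proves the claim.

*Step 4: the error.* Let $F\prec_\varepsilon G$, and put $\Gamma_F(z)=F(z-1)$ and $\Gamma_G(z)=G(z-1)$. Let $\eta$ be the larger of the two uniform errors of the empirical distributions. By (1), $\mathbb E\eta=O(N^{-1/2})$. Put $s_l=(l+\omega_0)\rho$. By (7),
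$$y(\hat\Gamma_F,s_l)\le y(\Gamma_F,s_l+\eta),\qquad y(\hat\Gamma_G,s_l)\ge y(\Gamma_F,s_l-\eta).$$
The two right sides are equal unless $s_l$ is within $\eta$ of an endpoint of the cell $[l\rho,(l+1)\rho]$, or of a jump of $y(\Gamma_F,\cdot)$ in that cell. This function is nondecreasing, so by Step 3 there are at most $6D+8$ such points. Take a union bound over $l$. Except with probability $2(6D+8)\rho^{-2}\mathbb E\eta$, every term of (4) is at least as large for $G$ as for $F$.

Choose $z$ with $\Gamma_F(z)-\Gamma_G(z)\ge\varepsilon\ge8\rho$. Some cell lies in $[\Gamma_G(z)+3\rho,\Gamma_F(z)-3\rho]$. If $\eta<\rho$, then (8) gives $y(\hat\Gamma_F,s_l)<z<y(\hat\Gamma_G,s_l)$ for that cell. Since $\mathbb P(\eta\ge\rho)\le\mathbb E\eta/\rho$, the total error is $O(D\rho^{-2}N^{-1/2})$. Finally, $D=O(\log\log M)$ and $1/\rho=O(1/\varepsilon)$. ∎

## Appendix III

**Proof of Theorem 5.2(ii).** Fix a monotone index and let $M$ be large. We construct a path of $T=O(1+\sqrt N/\log\log M)$ steps along which, with constant probability, the median score does not increase overall. Each step combines a margin of $1/4$ with a statistically small change. Lemma 3.4 then gives an error of order $1/T$.

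*Step 1: a random frame.* Put $n=\lfloor(\log_2\log M)/32\rfloor$ and $D=16n$. (These replace the $n$ and $D$ of Section 5.1.) Define
$$\xi_0=1,\quad \xi_a=\xi_{a-1}^2/8,\quad u_a=1-\xi_a,\quad c_a=1-2\xi_a,\quad \kappa=\xi_D.$$
Then $u_{a-1}+\kappa<c_a<u_a$ for $1\le a\le D$, and $\log(1/\kappa)=O(2^D)=O(\sqrt{\log M})$.

Let $A(x)=b+\sigma x$, where $b$ is uniform on $[M/3,2M/3]$ and $\log\sigma$ is uniform on $[0.6\log M,0.9\log M]$. Take $b$, $\sigma$ and $\omega_0$ independent. For a law $R$ on $\mathbb R$, let $AR$ be the law of $\lfloor A(X)\rfloor$ with $X\sim R$, clipped to $\mathcal X_M$. No clipping occurs for laws on $[0,1]$. The random functional $\tilde m(R)=m(AR)$ is nondecreasing in stochastic order.

Let $U$ have density $2\sin^2(\pi u)$ on $[0,1]$. The square root of this density is Lipschitz on $\mathbb R$ and has compact support. So the Hellinger distance between $U$ and $U+h$ is $O(|h|)$. By tensorization there is an absolute $c_*>0$ such that samples of size $N$ from these two laws are within $1/4$ in total variation whenever $|h|\le c_*/\sqrt N$.

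*Step 2: thresholds for two-point laws.* For $p<c<q$, let $B_s(p,q)$ be the law of the variable that equals $q$ if $U\le s$ and $p$ otherwise. Define
$$\Lambda(p,c,q)=\inf\{s\in[0,1]:\ \tilde m(B_s(p,q))\ge\tilde m(\delta_c)\}.$$
The set contains $s=1$. By monotonicity, for every real $s$,
$$s>\Lambda\ \Rightarrow\ \tilde m(B_s(p,q))\ge\tilde m(\delta_c),\qquad s<\Lambda\ \Rightarrow\ \tilde m(B_s(p,q))\le\tilde m(\delta_c).\tag{9}$$
The threshold $\Lambda$ is nonincreasing in $p$ and $q$ and nondecreasing in $c$. Hence $\varphi(t)=\mathbb E\Lambda(-t,0,1)$ is nondecreasing in $t>0$, with values in $[0,1]$.

Suppose that $0\le c\le1$ and $\kappa\le q-c\le1$. Composing $A$ with $x\mapsto c+(q-c)x$ changes its parameters to $b+\sigma c$ and $\sigma(q-c)$. This changes their joint law in total variation by at most
$$3M^{-0.1}+\frac{\log(1/\kappa)}{0.3\log M}=O\big((\log M)^{-1/2}\big).$$
Therefore
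$$\mathbb E\Lambda(p,c,q)=\varphi\Big(\frac{c-p}{q-c}\Big)+O\big((\log M)^{-1/2}\big).\tag{10}$$

For $1\le a\le D$, set
$$\Lambda_a^-=\Lambda(u_{a-1}+\kappa,c_a,1),\qquad \Lambda_a=\Lambda(0,c_a,1),\qquad \Lambda_a^+=\Lambda(0,c_a,u_a).$$
Then $\Lambda_a^-\le\Lambda_a\le\Lambda_a^+$, and $\Lambda_a$ is nondecreasing in $a$. For $\Lambda_a^+$, the ratio in (10) is at most $1/\xi_a$. For $\Lambda_a^-$, it is
$$\frac{\xi_{a-1}-2\xi_a-\kappa}{2\xi_a}\ge\frac{5\xi_{a-1}/8}{\xi_{a-1}^2/4}\ge\frac1{\xi_{a-1}}.$$
The expected gaps therefore telescope:
$$\sum_{a=1}^D\mathbb E(\Lambda_a^+-\Lambda_a^-)\le\sum_{a=1}^D\big[\varphi(1/\xi_a)-\varphi(1/\xi_{a-1})\big]+O\big(D(\log M)^{-1/2}\big)\le2.$$
Let $a_1<\dots<a_n$ be the indices of the $n$ smallest expected gaps. They are deterministic, and
$$\sum_{i=1}^n\mathbb E(\Lambda_{a_i}^+-\Lambda_{a_i}^-)\le\frac18.\tag{11}$$

*Step 3: a short descent.* Put $w=1/(4n)$. Define a step function by $x(t)=0$ for $t<w$, and otherwise $x(t)=u_{a_i}$ for the largest $i\le n$ with $iw\le t$. For $0\le z\le\kappa$, let $R(s,z)$ be the law of $x(s-U)+z$.

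This variable lies in $[u_{a_i},1]$ when $U\le s-iw$, and in $[0,u_{a_i-1}+\kappa]$ otherwise. So, in stochastic order,
$$B_{s-iw}(0,u_{a_i})\ \le\ R(s,z)\ \le\ B_{s-iw}(u_{a_i-1}+\kappa,1).$$
Suppose that
$$iw+\Lambda_{a_i}^+<s<(i+1)w+\Lambda_{a_i}^-.\tag{12}$$
Then (9) places $\tilde m(\delta_{c_{a_i}})$ between the two sides of the inequality
$$\tilde m(R(s-w,\kappa))\le\tilde m(R(s,0)).\tag{13}$$

The $i$th interval in (12) is contained in $(iw+\Lambda_{a_i},(i+1)w+\Lambda_{a_i})$. Since $\Lambda_a$ is nondecreasing, these intervals are disjoint. They lie in $[0,2]$, and by (11) the intervals in (12) have expected total length at least $nw-1/8=1/8$. Take $s$ independent and uniform on $[0,2]$. Then (13) holds with probability at least $1/16$.

*Step 4: an inverted pair.* Let $T=\lceil w\sqrt N/c_*\rceil$, and put $R_j=R(s-jw/T,\ j\kappa/T)$ for $0\le j\le T$. If (13) holds, some $j<T$ has $\tilde m(R_{j+1})\le\tilde m(R_j)$. For an independent uniform $j\in\{0,\dots,T-1\}$, this inequality thus has probability at least $1/(16T)$. Define
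$$F=AR_j,\qquad G=A\,R\big(s-jw/T,\ (j+1)\kappa/T\big).$$
This pair depends only on $(A,s,j)$, so it is independent of the shared seed.

We check that $F\prec_{1/4}G$. Before rounding, $G$ is $F$ translated upward by $\sigma\kappa/T$. This is at least 1, because $\sigma\ge M^{0.6}$, $\kappa=M^{-o(1)}$ and $T=O(\sqrt M)$. The intermediate values of $x(\cdot)$ occupy an interval of length less than $1/4$, and the density of $U$ is at most 2. So one of the two extreme values of $x(s-U)$ has mass at least $1/4$. After rounding, that atom moves up by at least one integer. At its old position, $F-G\ge1/4$.

The laws $G$ and $AR_{j+1}$ are images, under the same map, of two translates of $U$ at distance $w/T\le c_*/\sqrt N$. Hence $G$ is $\frac14$-close to $AR_{j+1}$. Trivially, $F$ is $\frac14$-close to $AR_j$. Apply Lemma 3.4 conditionally on $(\omega_0,A,s,j)$, and choose the assignment by a fair coin. The average error is at least
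$$\frac1{16T}\cdot\frac12\cdot\frac1{16}=\frac1{512\,T}\ \ge\ c\,\min\Big\{1,\frac{\log\log M}{\sqrt N}\Big\}.$$
Some fixed pair and assignment have at least this error. ∎
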